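\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bB}{\hat{\mathbf{B}}}
\newcommand{\bn}{\tilde{\mathbf{n}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Linear-Quadratic Convergence of GP-FL:\\
A Corrected Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GP-FL is a second-order method for over-the-air federated learning,
proposed by Hamidi, Bereyhi, Asaad and Poor. Its main convergence theorem
bounds the expected distance to the optimal model by a linearly decaying
term, a quadratically decaying term and a noise floor. We show that this
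bound is false as stated, already for a one-dimensional quadratic loss, so
that no proof at full strength exists. We then give a short, self-contained
proof of a corrected bound, for losses with a Lipschitz Hessian and under
an explicit condition on the learning rate. The corrected bound holds for
every initial model and every noise level. It retains the claimed linear
rate, the claimed noise floor to first order, and the claimed quadratic
rate for exact updates. The proof consists of one Taylor estimate and a
comparison with a monotone scalar map.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), a parameter server (PS) trains
a model on data that remain with its clients. Over a wireless uplink, the
clients may transmit simultaneously and let the channel add their
gradients. This saves bandwidth, but the PS then observes the global
gradient only through noise.

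\subsection{Second-Order Learning Over the Air}
Newton-type updates can reduce the number of communication rounds
\cite{yang}. The GP-FL algorithm of Hamidi, Bereyhi, Asaad and Poor
\cite{gpfl} realizes such updates without transmitting any Hessian: the PS
infers the curvature from past noisy gradients through a Gaussian process
model. For the analysis, GP-FL is a damped Newton method with two
perturbations, namely ($i$) a relative error in the inverse Hessian, and
($ii$) additive noise in the gradient. The main theorem
\cite[Theorem~1]{gpfl} asserts that these add only a linear term and a
noise floor to the known bound for the exact method.

\subsection{Motivation and Contributions}
Our aim is a simple proof of that theorem. This aim cannot be met
literally, because the theorem is false. What we prove is therefore a
corrected statement, and not the original one. The contributions are as
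follows:

\noindent$\bullet$ We give three one-dimensional counterexamples. They show
that the transient term, the hypotheses and the noise floor of
\cite[Theorem~1]{gpfl} each need a correction.

\noindent$\bullet$ We prove a corrected bound in three short steps. The
proof invokes no convergence theorem for Newton's method, does not separate
a damped phase from a full-step phase, and needs no independence between
the noise and the Hessian estimates.

\noindent$\bullet$ We recover the linear and quadratic rates announced in
\cite{gpfl}, and show that our condition on the learning rate is sharp up
to a factor of two.

\subsection{Related Works}
The learning rate analyzed in \cite{gpfl} is due to Polyak and Tremba
\cite{polyak}, who study the exact Newton method through the norm of the
residual. The Taylor estimate \eqref{eq:taylor} and the sequence
\eqref{eq:p} below are theirs. As in \cite{gpfl}, we compare each perturbed
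step with the exact Newton step from the same point. An earlier bound of
similar form appears in the work of Dinh \emph{et al.} \cite{done}.

The results closest to ours fall into two groups: ($i$) inexact Newton
methods \cite{dembo}, and ($ii$) input-to-state stability (ISS). In the
first group, Jakoveti\'c, Kreji\'c and Malaspina \cite{dinas} prove global
convergence for a Polyak--Tremba-type learning rate under a relative
residual error. Without noise, our recursion for the gradient norm is of
the same type as theirs. In the second group, Colabufo, Dower and Shames
\cite{colabufo} study ISS of Newton's method, and Cunis and Kolmanovsky
\cite{cunis} prove local ISS under small bounded disturbances. Bounding the
next state by the maximum of a decay term and a disturbance term, as we do
in \eqref{eq:max}, is a standard ISS device \cite{jiang,gruene}. We combine
these ideas to obtain a global bound in expectation under unbounded noise.
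We are not aware of another proof, or an earlier correction, of
\cite[Theorem~1]{gpfl}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\psi^{k}$
for the $k$-fold composition of a map $\psi$, with $\psi^0$ the identity.
We set $m(u)=\min\{u,1\}$ and $0^0=1$.

\subsection{Organization}
Section~\ref{sec:prelim} recalls the iteration and the original bound, and
Section~\ref{sec:counter} refutes that bound. Section~\ref{sec:conv} states
the corrected results, whose proofs are completed in the appendices.
Section~\ref{sec:concl} gives a summary.

\section{Preliminaries}\label{sec:prelim}
\subsection{The GP-FL Iteration}
Let $f:\mathbb{R}^d\to\mathbb{R}$ be the global loss, and write
$\bg_t=\nabla f(\bt_t)$ and $\bH_t=\nabla^2f(\bt_t)$. From a given $\bt_0$,
the PS computes
\begin{equation}\label{eq:update}
\bt_{t+1}=\bt_t-\eta_t\bB_t^{-1}(\bg_t+\bn_t),\quad
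\eta_t=\min\Big\{1,\frac{\tau}{\|\bg_t\|}\Big\},
\end{equation}
where $\bB_t$ is the Hessian estimate, $\bn_t$ is the aggregation noise,
$\tau>0$ is a threshold, and $\eta_t=1$ if $\bg_t=\mathbf 0$. As in the
analysis of \cite{gpfl}, the learning rate depends on the true gradient.

\begin{assumption}[Smoothness and convexity]\label{as:f}
The loss $f$ is of class $C^2$, and
$\lambda\mathbf I\preceq\nabla^2f\preceq L\mathbf I$ everywhere, with
$\lambda>0$.
\end{assumption}

Consequently, $f$ has a unique minimizer $\bt^\star$, and
\begin{equation}\label{eq:sandwich}
\lambda\|\bt-\bt^\star\|\le\|\nabla f(\bt)\|\le L\|\bt-\bt^\star\|
\quad\text{for all }\bt .
\end{equation}

\begin{assumption}[Hessian accuracy]\label{as:B}
For a constant $\delta\ge0$ and all $t$, we have
$\|\bB_t^{-1}-\bH_t^{-1}\|\le\delta\|\bH_t^{-1}\|$.
\end{assumption}

\begin{assumption}[Noise level]\label{as:n}
For a constant $\nu\ge0$ and all $t$, we have $\E\|\bn_t\|\le\nu$ and
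$\E\|\bn_t\|^4\le8\nu^4$.
\end{assumption}

In \cite{gpfl}, the noise is Gaussian, and $\E\|\bn_t\|$ is bounded by a
channel-dependent quantity written
$\sigma_n\|\mathbf c_t\|/(|\mathcal D|\sqrt{\alpha_t^{\mathrm{ZF}}})$, which
is treated as deterministic. Our $\nu$ plays the role of this quantity,
uniformly over the rounds. For Gaussian noise the second inequality in
Assumption~\ref{as:n} follows from the first. Indeed, if
$\mathbf n\sim\mathcal N(\mathbf 0,s^2\mathbf I)$, then
$\E\|\mathbf n\|\ge\E\|\mathbf n\|_1/\sqrt d=s\sqrt{2d/\pi}$, and hence
\[
\E\|\mathbf n\|^4=d(d+2)s^4\le\tfrac{3\pi^2}{4}(\E\|\mathbf n\|)^4
\le8(\E\|\mathbf n\|)^4 .
\]

Throughout, we use the abbreviations
\begin{align*}
e_t&=\|\bt_t-\bt^\star\|, & u_t&=\|\bg_t\|/\tau,\\
\mu&=L\delta/\lambda, & b&=(1+\delta)\nu/\lambda,\\
t_0&=\max\{0,\lceil2u_0\rceil-2\}, & \gamma&=u_0/2-t_0/4 .
\end{align*}
Note that $t_0$ is the least integer $j\ge0$ with $u_0-j/2\le1$, so that
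$0\le\gamma\le1/2$.

\subsection{The Original Bound}
For $\tau=\lambda^2/L$ and a constant noise level, \cite[Theorem~1]{gpfl}
asserts that Assumptions~\ref{as:f} and~\ref{as:B} imply
\begin{equation}\label{eq:claim}
\E e_t\le\mu^te_0+\frac{1-\mu^t}{1-\mu}\,(P_t+b),
\end{equation}
where
\[
P_t=\frac{\lambda}{L}
\begin{cases}
t_0-t+2\gamma/(1-\gamma), & t\le t_0,\\
2\gamma^{2^{t-t_0}}/\big(1-\gamma^{2^{t-t_0}}\big), & t>t_0 .
\end{cases}
\]

\begin{remark}
The formula for $t_0$ is printed in \cite{gpfl} with $\|\bg_0\|$ in the
denominator. Comparison with \cite{polyak} indicates a misprint, and we use
the formula of \cite{polyak}. All our counterexamples have $\|\bg_0\|=1$,
so they apply to both versions.
\end{remark}

\section{Counterexamples to the Original Bound}\label{sec:counter}
In this section, $d=1$, $\tau=\lambda^2/L$ and $\theta^\star=0$.

\subsection{The Transient Term}
\begin{example}\label{ex:quad}
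Fix $\delta\in(0,1)$ and let $\lambda=L=1/(2-\delta)$. Take
$f(\theta)=\lambda\theta^2/2$, $\theta_0=2-\delta$,
$\hat B_t^{-1}=(1-\delta)/\lambda$, and no noise. Then $g_0=1$,
$\mu=\delta$, and \eqref{eq:update} reads
\[
\theta_{t+1}=\theta_t-(1-\delta)\,m(\theta_t).
\]
Hence $\theta_t=\delta^{t-1}$ for $t\ge1$. The right-hand side of
\eqref{eq:claim} is $(2-\delta)\delta^t+o(\delta^t)$. Since
$(2-\delta)\delta<1$, the bound fails for all large $t$. For instance,
$\delta=1/2$ gives $t_0=1$ and $\gamma=1/2$, and at $t=4$ the bound becomes
the false inequality
\[
\frac18\le\frac3{32}+\frac{15}{8}\cdot\frac2{255}=\frac3{32}+\frac1{68}.
\]
\end{example}

Thus neither more regularity of $f$ nor a smaller positive $\delta$ can
restore \eqref{eq:claim}.

\subsection{The Hypotheses}
The iteration may even fail to converge when $\mu<1$.

\begin{example}\label{ex:cycle}
Fix $\kappa\in(1,7/3]$, and let $\lambda=\kappa$, $L=\kappa^2$ and
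$a=4/(3L+\lambda)$, so that $\tau=1$. Let $f$ be an even $C^2$ function
whose second derivative equals $L$ on $[0,a/2]$, equals $\lambda$ on
$[a,\infty)$, and is affine in between. Then
$f'(a)=a(3L+\lambda)/4=1$. Take $\theta_0=a$, $\hat B_t^{-1}=2a$, and no
noise. We obtain $\eta_t=1$ and $\theta_t=(-1)^ta$ for all $t$.
Assumption~\ref{as:B} holds with
$\delta=2a\lambda-1=(7-3\kappa)/(3\kappa+1)$, and $f''$ is Lipschitz with
constant $M=2(L-\lambda)/a$. Therefore,
\begin{equation}\label{eq:cycle}
1-\mu=\frac{(\kappa-1)(3\kappa-1)}{3\kappa+1},\quad
\frac ML=\frac{(\kappa-1)(3\kappa+1)}2 .
\end{equation}
As $\mu<1$, the right-hand side of \eqref{eq:claim} tends to zero, whereas
$e_t=a$. For $\kappa=7/3$ this happens with exact Hessians. For
$\kappa=4/3$ it happens with $\mu=4/5$ and $M<L$.
\end{example}

\subsection{The Noise Floor}
\begin{example}\label{ex:noise}
Take $f(\theta)=\theta^2/2$ and $\lambda=L=\hat B_t=\theta_0=1$. Let the
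$\tilde n_t$ be independent centered Gaussians with
$\E|\tilde n_t|=\nu\ge4$. Then \eqref{eq:claim} asserts that
$\E|\theta_2|\le\nu+2/15$. We have $\theta_1=-\tilde n_0$ and
$\theta_2=(1-\eta_1)\theta_1-\eta_1\tilde n_1$. Put $x=|\theta_1|$. Given
$\theta_1$, the mean of $|\theta_2|$ is at least $x-1$ by Jensen's
inequality. If $1\le x\le\sqrt\nu/2$, it is also at least
$\nu/x-x\ge x+\nu/(2x)$. On this interval, the density of $x$ is
$\frac{2}{\pi\nu}\exp(-x^2/(\pi\nu^2))\ge\frac1{2\nu}$. Since $\E x=\nu$,
we get
\[
\E|\theta_2|\ge\nu-1+\tfrac14\ln(\sqrt\nu/2),
\]
which exceeds $\nu+2/15$ for large $\nu$.
\end{example}

\begin{remark}
The argument in \cite[Appendix~B]{gpfl} breaks at two points. First, it
applies the bound of \cite{polyak} along the perturbed iterates. That bound
concerns the exact Newton iterates, and its constant $L$ is a Lipschitz
constant of the Hessian rather than of the gradient. Second, when the
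recursion is unrolled, the earlier terms $P_s$ are replaced by the last
term $P_t$, which is smaller.
\end{remark}

\begin{remark}
In \cite{gpfl}, $\bB_t$ is drawn from a Gaussian posterior. A nondegenerate
Gaussian matrix has an unbounded inverse, so Assumption~\ref{as:B} must be
read as a condition on the realized matrices. It is also the only property
of $\bB_t$ used in the proof there. The failure is not confined to
exceptional realizations. In Example~\ref{ex:quad} with $\delta=1/2$, the
violation at $t=4$ is strict. By continuity, it persists on an open set of
admissible $(\hat B_0,\dots,\hat B_3)$, and under sufficiently weak
Gaussian noise.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}
\subsection{Choosing the Learning Rate}
By Example~\ref{ex:cycle}, the threshold $\tau$ has to reflect both the
variation of the Hessian and the accuracy of its estimate. We therefore add
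one assumption.

\begin{assumption}[Hessian variation]\label{as:M}
The Hessian of $f$ is $M$-Lipschitz, and $\beta=M\tau/\lambda^2$ satisfies
\begin{equation}\label{eq:cond}
\mu+\beta/2<1 .
\end{equation}
\end{assumption}

For the threshold $\tau=\lambda^2/L$ of \cite{gpfl}, we have $\beta=M/L$.
Condition \eqref{eq:cond} then covers all $\mu<1$ for quadratic losses, and
all $\mu<1/2$ when $M\le L$. For arbitrary $M>0$ and $\mu<1$, it holds
whenever $\tau<2(1-\mu)\lambda^2/M$.

\begin{remark}
In \eqref{eq:cycle}, $(1-\mu)/\beta\to1/4$ as $\kappa\downarrow1$. Hence
convergence can fail if the coefficient $1/2$ in \eqref{eq:cond} is
replaced by any constant below $1/4$.
\end{remark}

\subsection{Convergence Results}
Fix any $r$ with $\mu<r<1-\beta/2$, and define for $u\ge0$
\begin{equation}\label{eq:maps}
\phi(u)=u-m(u)+\tfrac\beta2m(u)^2,\quad
\psi(u)=\phi(u)+r\,m(u).
\end{equation}
The map $\phi$ describes an exact Newton step, and $\psi$ leaves room for
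the perturbations. Both maps are continuous, nonnegative and nondecreasing.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:f}--\ref{as:M} hold, and set $q_s=\psi^s(u_0)$.
Then, for every $\bt_0$ and every $t\ge0$,
\begin{align}
\E e_t\le\mu^te_0&+\frac\tau\lambda\sum_{s=0}^{t-1}\mu^{t-1-s}\phi(q_s)
\nonumber\\
&+\frac{1-\mu^t}{1-\mu}\,(b+\Gamma b^2),\label{eq:main}
\end{align}
where
\[
\Gamma=\frac{4L^2}{\lambda\tau\,(r-\mu)^2\,(1-r-\beta/2)} .
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:main} contains the complete argument.
\end{proof}

The terms $\mu^te_0$ and $\frac{1-\mu^t}{1-\mu}b$ are exactly those of
\eqref{eq:claim}. There are three changes: the Newton term is a convolution
over the rounds, Assumption~\ref{as:M} is added, and the noise floor has a
second-order part. Examples~\ref{ex:quad}, \ref{ex:cycle}
and~\ref{ex:noise}, respectively, show that some change is necessary at each
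of these places. We do not claim that the term $\Gamma b^2$ is optimal.

The sequence $q_t$ is deterministic. The next lemma, which is not needed
for Theorem~\ref{th:main}, bounds it in terms of the constants $t_0$ and
$\gamma$ of the original statement. Let
\begin{equation}\label{eq:p}
p_j=\begin{cases}
(t_0-j)/2+2\gamma, & j\le t_0,\\
2\gamma^{2^{j-t_0}}, & j>t_0 .
\end{cases}
\end{equation}

\begin{lemma}[Closed form]\label{lem:binom}
Let $\rho=\max\{r,\,2r+\beta-1\}$. Then $\rho<1$, and
\begin{equation}\label{eq:binom}
q_t\le\sum_{j=0}^t\binom tj\rho^{t-j}(1-\rho)^jp_j .
\end{equation}
\end{lemma}
\begin{proof}
The choice of $r$ gives $\rho<1$. The Huber function
$h(u)=u-m(u)+m(u)^2/2$ is convex, and \eqref{eq:p} is its orbit: $p_0=u_0$
and $p_{j+1}=h(p_j)$. The affine inequality
$r+\beta x/2\le\rho+(1-\rho)x/2$ holds at $x=0$ and $x=1$, and hence at
$x=m(u)$. Multiplying it by $m(u)$ and adding $u-m(u)$ gives
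$\psi(u)\le\rho u+(1-\rho)h(u)$.

Write the right-hand side of \eqref{eq:binom} as
$\bar q_t=\sum_j\pi_{t,j}p_j$, so that $\bar q_0=q_0$. If
$q_t\le\bar q_t$, then Jensen's inequality and Pascal's rule give
\[
q_{t+1}\le\psi(\bar q_t)
\le\sum_j\pi_{t,j}\big(\rho p_j+(1-\rho)p_{j+1}\big)=\bar q_{t+1}.
\qedhere
\]
\end{proof}

The right-hand side of \eqref{eq:binom} is the mean of the exact Newton
bound when each round is skipped independently with probability $\rho$. The
following corollaries give the two rates discussed in \cite{gpfl}.

\begin{corollary}[Quadratic rate]\label{cor:quad}
In Theorem~\ref{th:main}, let $\delta=\nu=0$ and $\beta\le1$. Then
$e_t\le(\tau/\lambda)p_t$. In particular, for $0<\varepsilon<\tau/\lambda$,
we have $e_t\le\varepsilon$ once
\[
t\ge t_0+\log_2\log_2\frac{2\tau}{\lambda\varepsilon}.
\]
If moreover $\tau=\lambda^2/L$, then \eqref{eq:claim} holds as written.
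\end{corollary}
\begin{proof}
This is shown in Appendix~\ref{app:quad}.
\end{proof}

\begin{corollary}[Linear rate]\label{cor:lin}
In Theorem~\ref{th:main}, let $\mu>0$ and choose $r$ so that also
$r<\sqrt\mu$. Then there is a finite constant $A$, independent of $t$ and
$\nu$, such that
\[
\E e_t\le A\mu^t+\frac{b+\Gamma b^2}{1-\mu}.
\]
Thus $\E e_t$ exceeds the noise floor by at most $\varepsilon$ after
$\log(1/\varepsilon)/\log(1/\mu)+\mathcal O(1)$ rounds.
\end{corollary}
\begin{proof}
This is shown in Appendix~\ref{app:lin}.
\end{proof}

\section{Conclusion}\label{sec:concl}
The convergence bound stated for GP-FL does not hold, but the behavior it
describes is essentially correct once the learning rate accounts for the
variation of the Hessian. The expected error then decays at rate
$L\delta/\lambda$ down to a floor that agrees with the claimed one to first
order in the noise level. The proof uses only the accuracy of the Hessian
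estimate, so it applies to any estimator satisfying Assumption~\ref{as:B}.
Our results have no bearing on the experiments of \cite{gpfl}. The best
constant in \eqref{eq:cond} and the best higher-order noise term are left
open.

\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Put $\omega=1-r-\beta/2>0$, and
\[
z_t=\frac{1+\delta}{\lambda}\|\bn_t\|,\qquad
w_t=\frac{Lz_t}{(r-\mu)\tau}.
\]
Note that $\eta_tu_t=m(u_t)$. From \eqref{eq:maps}, $m(u)\le1$ and
$\beta<2$, we also have
\begin{equation}\label{eq:scalar}
\psi(u)\le u-\omega\,m(u),\qquad \phi(u)\le u\,m(u).
\end{equation}

\emph{Step 1: one round.} Let $\bar\bt=\bt_t-\eta_t\bH_t^{-1}\bg_t$ be the
exact damped Newton point. Since $\|\bH_t^{-1}\|\le1/\lambda$ and the
Hessian is $M$-Lipschitz, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\|\nabla f(\bar\bt)\|\le(1-\eta_t)\|\bg_t\|
+\frac{M\eta_t^2\|\bg_t\|^2}{2\lambda^2}=\tau\phi(u_t).
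\end{equation}
By Assumption~\ref{as:B}, $\|\bB_t^{-1}-\bH_t^{-1}\|\le\delta/\lambda$ and
$\|\bB_t^{-1}\|\le(1+\delta)/\lambda$. Hence
\begin{equation}\label{eq:dev}
\|\bt_{t+1}-\bar\bt\|\le\eta_t\Big(\frac\delta\lambda\|\bg_t\|+z_t\Big).
\end{equation}
We combine \eqref{eq:taylor} and \eqref{eq:dev} by the triangle inequality
in two ways. For the distance we use \eqref{eq:sandwich} and $\eta_t\le1$,
and for the gradient we use that $\nabla f$ is $L$-Lipschitz:
\begin{align}
e_{t+1}&\le\frac\tau\lambda\phi(u_t)+\mu e_t+z_t,\label{eq:e}\\
u_{t+1}&\le\phi(u_t)+\eta_t(\mu u_t+Lz_t/\tau)\nonumber\\
&=\psi(u_t)+(r-\mu)\eta_t(w_t-u_t).\label{eq:u}
\end{align}
In view of \eqref{eq:e}, it remains to bound $\E\phi(u_t)$.

\emph{Step 2: scalar comparison.} If $w_t\le u_t$, then \eqref{eq:u} is at
most $\psi(u_t)$. Otherwise it is at most $u_t+(w_t-u_t)$, because
$\psi(u_t)\le u_t$ and $(r-\mu)\eta_t\le1$. Thus
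\begin{equation}\label{eq:max}
u_{t+1}\le\max\{\psi(u_t),\,w_t\}.
\end{equation}
A nondecreasing map commutes with maxima, so induction gives
\begin{equation}\label{eq:unroll}
u_t\le\max\big\{q_t,\;w_{t-1},\;\psi(w_{t-2}),\dots,\psi^{t-1}(w_0)\big\}.
\end{equation}

\emph{Step 3: fading of past noise.} By \eqref{eq:scalar}, every $u\ge0$
satisfies
\[
\omega\,\phi(u)\le u\big(u-\psi(u)\big)\le u^2-\psi(u)^2 .
\]
Sum this over the nonincreasing values $u=w,\psi(w),\dots,\psi^{k-1}(w)$.
The right-hand side telescopes and $\phi$ is nondecreasing, so
\[
\phi\big(\psi^{k-1}(w)\big)\le\frac{w^2}{\omega k}
\qquad(w\ge0,\ k\ge1).
\]
We now apply $\phi$ to \eqref{eq:unroll}, and bound the maximum of the
noise terms by their Euclidean norm:
\[
\phi(u_t)\le\phi(q_t)
+\frac1\omega\bigg(\sum_{k=1}^t\frac{w_{t-k}^4}{k^2}\bigg)^{1/2}.
\]
Assumption~\ref{as:n} gives $\E z_s\le b$ and $\E z_s^4\le8b^4$ for all
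$s$. By concavity of the square root and $\sum_kk^{-2}\le2$,
\[
\E\phi(u_t)\le\phi(q_t)+\frac{4L^2b^2}{\omega(r-\mu)^2\tau^2}
=\phi(q_t)+\frac\lambda\tau\,\Gamma b^2 .
\]
Taking expectations in \eqref{eq:e}, we arrive at
\[
\E e_{t+1}\le\mu\,\E e_t+\frac\tau\lambda\phi(q_t)+b+\Gamma b^2 ,
\]
and \eqref{eq:main} follows by induction on $t$.\hfill$\square$

\section{Proof of Corollary~\ref{cor:quad}}\label{app:quad}
For $t=0$, the bound $e_0\le(\tau/\lambda)p_0$ follows from
\eqref{eq:sandwich}, and \eqref{eq:claim} is an identity. Let $t\ge1$.
Since $\mu=b=0$, Theorem~\ref{th:main} gives
$e_t\le(\tau/\lambda)\phi(q_{t-1})\le(\tau/\lambda)q_t$ for every
$r\in(0,1/2)$. As $\beta\le1$, we have $\rho\le2r$ in
Lemma~\ref{lem:binom}. Letting $r\downarrow0$ in \eqref{eq:binom} yields
$e_t\le(\tau/\lambda)p_t$. The number of rounds follows from
$\gamma\le1/2$, and \eqref{eq:claim} follows from
$(\lambda/L)p_t\le P_t$.\hfill$\square$

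\section{Proof of Corollary~\ref{cor:lin}}\label{app:lin}
By \eqref{eq:scalar}, $q_{s+1}\le q_s-\omega\,m(q_s)$, so $q_s\to0$. Fix
$\bar r\in(r,\sqrt\mu)$. For all large $s$, we have
$q_{s+1}=(r+\beta q_s/2)q_s\le\bar rq_s$, and hence
$\phi(q_s)\le q_s^2=\mathcal O(\bar r^{2s})$. Since $\bar r^2<\mu$, the
constant
\[
A=e_0+\frac\tau\lambda\sum_{s=0}^\infty\mu^{-1-s}\phi(q_s)
\]
is finite. The first two terms of \eqref{eq:main} sum to at most
$A\mu^t$.\hfill$\square$

\begin{thebibliography}{10}

\bibitem{yang}
P.~Yang, Y.~Jiang, T.~Wang \emph{et al.}, ``Over-the-air federated learning
via second-order optimization,'' \emph{IEEE Trans. Wireless Commun.},
vol.~21, no.~12, 2022.

\bibitem{gpfl}
S.~M. Hamidi, A.~Bereyhi, S.~Asaad, and H.~V. Poor, ``GP-FL: Model-based
Hessian estimation for second-order over-the-air federated learning,''
arXiv:2412.03867, Dec. 2024.

\bibitem{polyak}
B.~Polyak and A.~Tremba, ``New versions of Newton method: Step-size choice,
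convergence domain and under-determined equations,'' \emph{Optim. Methods
Softw.}, vol.~35, no.~6, 2020. Early version: ``Solving underdetermined
nonlinear equations by Newton-like method,'' arXiv:1703.07810, Sec.~4.1.

\bibitem{done}
C.~T. Dinh, N.~H. Tran, T.~D. Nguyen, W.~Bao, A.~Rezaei Balef, B.~B. Zhou,
and A.~Y. Zomaya, ``DONE: Distributed approximate Newton-type method for
federated edge learning,'' \emph{IEEE Trans. Parallel Distrib. Syst.},
2022, arXiv:2012.05625.

\bibitem{dembo}
R.~S. Dembo, S.~C. Eisenstat, and T.~Steihaug, ``Inexact Newton methods,''
\emph{SIAM J. Numer. Anal.}, vol.~19, no.~2, pp.~400--408, 1982.

\bibitem{dinas}
D.~Jakoveti\'c, N.~Kreji\'c, and G.~Malaspina, ``Distributed inexact Newton
method with adaptive step sizes,'' arXiv:2305.13985, 2023.

\bibitem{colabufo}
G.~G. Colabufo, P.~M. Dower, and I.~Shames, ``Newton's method: Sufficient
conditions for practical and input-to-state stability,''
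\emph{IFAC-PapersOnLine}, vol.~53, no.~2, pp.~6334--6339, 2020.

\bibitem{cunis}
T.~Cunis and I.~Kolmanovsky, ``Input-to-state stability of Newton methods
for generalized equations in nonlinear optimization,'' arXiv:2403.16165,
2024.

\bibitem{jiang}
Z.-P. Jiang and Y.~Wang, ``Input-to-state stability for discrete-time
nonlinear systems,'' \emph{Automatica}, vol.~37, no.~6, pp.~857--869, 2001.

\bibitem{gruene}
L.~Gr\"une and C.~M. Kellett, ``ISS-Lyapunov functions for discontinuous
discrete-time systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59,
no.~11, 2014.

\end{thebibliography}

\end{document}
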